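\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dom}{\vartriangleright}
\newcommand{\ndom}{\ntriangleright}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Elim}{\textsc{Elim}}
\newcommand{\Step}{\textsc{Step}}

\begin{document}
\title{The Complexity of Iterated Elimination under Monotone Notions of Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify notions of domination by the complexity of deciding whether iterated elimination can remove a given strategy from a two player game. We consider the notions that follow the payoff order against a single opposing strategy, are monotone in the payoffs and in the available alternatives, and persist when opposing strategies are deleted or duplicated.

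Suppose that such a notion never discards a best response, that a single domination can be tested in $NL$, and that either the notion is ordinal or the payoffs come from a fixed finite set of at least two values. Then the problem is $NL$-complete, $P$-complete or $NP$-complete. It is $NP$-complete whenever the order of elimination can matter. An order independent ordinal notion gives an $NL$-complete problem if it compares payoffs with a common benchmark, and a $P$-complete problem otherwise. Among the notions that may discard tied best responses, one is $NL$-complete and all others are $P$-hard.
\end{abstract}

\section{Introduction}
A player who wants to simplify a game has to decide what counts as a sufficient reason for giving up a strategy. The reason can then be applied over and over, at a computational cost that depends strongly on the choice. Pauly \cite{pauly} showed that eliminability of a given strategy is $NL$-complete for never best responses, $P$-complete for strict dominance and $NP$-complete for weak dominance. Looking for a concept suited to parallel machines, he proposed to round all payoffs to $0$ or $1$ by comparing them with a benchmark.

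We ask what else could have been proposed. \emph{Among all notions of domination, which can be iterated efficiently in parallel, and which in polynomial time?} We first have to say what a notion of domination is.

Let $J$ be a finite non-empty set of opposing strategies. We view a strategy as its payoff vector in $\Q^J$, and read $x \leq y$ and $x < y$ as holding in every coordinate. Sets $Y \subseteq \Q^J$ are always finite and non-empty. The coordinatewise maximum of $Y$ is denoted by $M^Y$. We write $Y \preceq Y'$ if for each $y \in Y$ there is a $y' \in Y'$ with $y \leq y'$.

\begin{definition}[Notion of domination]
A \emph{notion} is a relation $Y \dom x$ between sets $Y \subseteq \Q^J$ and vectors $x \in \Q^J$, defined for all $J$, with the following properties.
\begin{description}
\item[(N1)] For $|J| = 1$, the relation $Y \dom x$ is either $x < M^Y$ (the notion has \emph{strict type}) or $x \leq M^Y$ (it has \emph{weak type}).
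\item[(N2)] If $Y \dom x$ and $f \colon J' \to J$ is any map, then $\{y \circ f \mid y \in Y\} \dom x \circ f$.
\item[(N3)] If $Y \dom x$, $Y \preceq Y'$ and $x' \leq x$, then $Y' \dom x'$.
\end{description}
It is \emph{ordinal} if it is invariant under applying an increasing bijection of $\Q$ to all payoffs.
\end{definition}

Condition (N2) says that a domination stays valid when opposing strategies are deleted, renamed or duplicated. Condition (N3) says that it stays valid when the alternatives get better or the dominated strategy gets worse. Two consequences are immediate.
\begin{description}
\item[(F1)] $Y \dom x$ implies $x \leq M^Y$, and for strict type even $x < M^Y$.
\item[(F2)] If $\max x < \min y$ for some $y \in Y$, then $Y \dom x$.
\end{description}
The following notions have strict type, and all but the last are ordinal.
\begin{center}
\begin{tabular}{l|l}
notion & $Y \dom x$ holds if \\ \hline
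minimax dominance \cite{halpern} & $\max x < \min y$ for some $y \in Y$ \\
strict dominance & $x < y$ for some $y \in Y$ \\
$d$-dominance & $x < M^Z$ for some $Z \subseteq Y$ with $|Z| \leq d$ \\
response & $x < M^Y$ \\
B\"orgers dominance \cite{boergers} & on each non-empty $J' \subseteq J$, some $y \in Y$ has $x \leq y$, $x \neq y$ \\
mixed dominance & $x < y$ for some $y$ in the convex hull of $Y$
\end{tabular}
\end{center}
Replacing $<$ by $\leq$ gives notions of weak type. Among them are \emph{weak dominance} in the sense of \cite{pauly} ($x \leq y$), \emph{weak response} ($x \leq M^Y$), and the normal form version of \emph{obvious dominance} \cite{li} ($\max x \leq \min y$). The relation ``$x \leq y$ and $x \neq y$'', called dominance in \cite{pauly}, violates (N2) and is not treated here.

\begin{definition}[Elimination]
Let $(A,B)$ be a bimatrix game, and $(I,J)$ a subgame. Let $A[I,J]$ be the set of rows of $A$ with index in $I$, restricted to $J$. A row $i \in I$ can be \emph{removed} if $I \neq \{i\}$ and $A[I \setminus \{i\},J] \dom A_i|_J$. Columns are removed in the same way, using $B$. The notion is \emph{order independent on} $V \subseteq \Q$ if, in each game with payoffs in $V$, all maximal sequences of removals end in the same pair $(I,J)$. For $V = \Q$ we omit $V$.
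\end{definition}

By (F1), the unique best response to a present strategy cannot be removed. For strict type, no best response to a present strategy can be removed.

\section{The Computational Problems}
The notion $\dom$ is fixed, and is not part of the input.

\begin{definition}
$\Elim(\dom)$ asks, for a game $(A,B)$ and a row $s$, whether some sequence of removals starting from the full game removes $s$. For $V \subseteq \Q$, its restriction to games with payoffs in $V$ is $\Elim_V(\dom)$.
\end{definition}

\begin{definition}
$\Step(\dom)$ asks, for given $Y$ and $x$, whether $Y \dom x$.
\end{definition}

The axioms put no bound on the complexity of $\Step(\dom)$, so our upper bounds depend on it. Our lower bounds do not. Hardness always refers to logarithmic space many-one reductions.

\section{Earlier Work and new Results}
Complexity results for iterated elimination have been obtained for one notion at a time, starting with \cite{knuth,gilboa} and continuing in \cite{conitzer,pauly,bbfh}. They suggest that strict inequalities lead to polynomial time, while $NP$-hardness comes from ties. Abstract notions of domination were used by Apt \cite{apt04,apt10} and by Duggan and Le Breton \cite{duggan} to study order independence and maximal solutions. Brandt and Brill \cite{brill} used them to give generic algorithms for set-valued solution concepts. We know of no earlier complexity classification of iterated elimination over an axiomatically defined class of notions.

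The boundary of $NL$ is described by the next two definitions, which apply to notions of strict type. For a finite set $V$ we put $\bot = \min V$, and let $e_j^\theta$ be the vector with $\theta$ in coordinate $j$ and $\bot$ elsewhere.

\begin{definition}
A notion is \emph{entrywise on} a finite set $V$ if the following hold whenever all entries are in $V$.
\begin{description}
\item[(E1)] If $Y \dom x$ and $Y \dom x'$, then $Y$ dominates the coordinatewise maximum of $x$ and $x'$.
\item[(E2)] If $Y \dom e_j^\theta$ and $M^Y_j = M^Y_k$, then $Y \dom e_k^\theta$.
\end{description}
\end{definition}

\begin{definition}
A notion is a \emph{benchmark notion} if $Y \dom x$, $x' < M^Y$ and $\max x' \leq \max x$ together imply $Y \dom x'$.
\end{definition}

Under a benchmark notion, $Y$ determines which payoffs count as low, and it dominates exactly those never best responses that have only low payoffs. Response is the case where every payoff counts as low. For minimax dominance, the low payoffs are those below the security level $\max_{y \in Y} \min y$.

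\begin{theorem}\label{thm:finite}
Let $\dom$ have strict type, and let $V \subset \Q$ be finite with $|V| \geq 2$.
\begin{enumerate}
\item If $\dom$ is order independent and entrywise on $V$, then $\Elim_V(\dom)$ is $NL$-hard. It is in $NL$ (in $NC$) if $\Step(\dom)$ is.
\item If $\dom$ is order independent but not entrywise on $V$, then $\Elim_V(\dom)$ is $P$-hard. It is in $P$ if $\Step(\dom)$ is.
\item If $\dom$ is not order independent on $V$, then $\Elim_V(\dom)$ is $NP$-hard. It is in $NP$ if $\Step(\dom)$ is.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ordinal}
For ordinal notions of strict type, the three statements of Theorem \ref{thm:finite} hold for $V = \Q$, with ``entrywise'' replaced by ``a benchmark notion''.
\end{theorem}

\begin{theorem}\label{thm:weak}
For weak response, $\Elim$ is $NL$-complete. For every other notion of weak type it is $P$-hard. It is $NP$-hard for each notion of weak type under which, for some $d$, the unit vectors of $\Q^d$ do not dominate $(1,\ldots,1)$.
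\end{theorem}

With two payoff values, a notion of strict type can only discard the constant vector $\bot$, and we are always in the first case of Theorem \ref{thm:finite}. With three values, strict dominance violates (E1) for $Y = \{(1,2),(2,1)\}$. This accounts for the threshold between two and three values found in \cite{pauly}. We will also derive the following consequences.
\begin{itemize}
\item Every notion of strict type that contains strict dominance is $P$-hard, except for response.
\item Every ordinal notion with a single dominating strategy is $P$-hard, except for minimax dominance, which is $NL$-complete. Obvious dominance is $NP$-complete.
\item An ordinal notion of strict type that preserves all Nash equilibria is either $P$-hard, or differs from minimax dominance only on strategies whose best payoff equals the security level.
\item For each $d \geq 2$, $d$-dominance is $NP$-complete with three payoff values, although it lies between strict dominance and response.
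\end{itemize}

\section{Complete problems and auxiliary games}
For $NL$ we use reachability in directed acyclic graphs, and \textsc{CycleReach}, which asks whether a cycle can be reached from a given vertex \cite[Theorem 4.7]{pauly}. The class $NL$ is closed under complement and under logarithmic space Turing reductions \cite{immerman,szelepcsenyi}. For $NP$ we use \textsc{3SAT}. For $P$ we use the monotone circuit value problem \cite{goldschlager} in the following form.

\begin{definition}[Circuits]
A \emph{circuit} has gates $0,\ldots,N$ with $N \geq 1$. Gate $0$ is true. Each gate $g \geq 1$ comes with sets $U_g^1, U_g^2 \subseteq \{0,\ldots,g-1\}$, and is true if both sets contain a true gate.
\end{definition}

Such gates express conjunction, disjunction and the constant false. It is therefore $P$-complete to decide whether gate $N$ is false.

The first lemma gives a local test for order independence. That such a condition is sufficient is essentially Apt's hereditarity criterion \cite{apt10}; we include a proof because we need the description of the result. Let $A[J]$ be the set of \emph{all} rows of $A$, restricted to $J$. A pair $(I,J)$ of non-empty sets is \emph{stable} if $A[J] \ndom A_i|_J$ for all $i \in I$, and likewise for the columns in $J$.

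\begin{lemma}\label{lem:order}
A notion of strict type is order independent on $V \subseteq \Q$ if and only if, whenever all entries are in $V$,
\begin{equation}\tag{H}
Y \cup \{z\} \dom z \quad\text{and}\quad Y \cup \{z\} \dom x \quad\text{imply}\quad Y \dom x .
\end{equation}
In this case the final subgame $(I^*,J^*)$ is stable and contains every stable pair.
\begin{proof}
Let $Y,z,x$ violate (H). Take $B$ constant, so that no column is ever removed. If $Y \ndom z$, take $Y$ and two copies of $z$ as the rows. Either copy can be removed, and then the other never can. If $Y \dom z$, take $Y$, $z$ and $x$ as the rows. Then $x$ can be removed at once, but never after $z$ has been removed. In both cases the result depends on the order.

Now assume (H). We claim that for each reachable $(I,J)$ and each non-empty $J' \subseteq J$, the sets $A[I,J']$ and $A[J']$ dominate the same vectors over $V$. Removing a column preserves this. If row $i$ is removed, then $A[I,J'] \dom A_i|_{J'}$ by (N2) and (N3), so the claim is preserved by (H) with $z = A_i|_{J'}$.

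If $i \in I$ and $A[J] \dom A_i|_J$, we thus have $A[I,J] \dom A_i|_J$. Then $I \neq \{i\}$ by (F1), and $i$ can be removed by (H) with $x = z$. The same holds for columns, so every maximal sequence ends in a stable pair. On the other hand, as long as the current subgame contains a given stable pair, no strategy of that pair can be removed, by (N2) and (N3). Every maximal sequence therefore ends in the greatest stable pair.
\end{proof}
\end{lemma}

In our hardness proofs, column player only passes on information. The next definition allows us to ignore his payoffs.

\begin{definition}[Wired games]
A \emph{wired game} is a matrix $A$ in which each column is either \emph{permanent} or has a possibly empty set of rows as its \emph{supporters}. At least one column is permanent. Rows are removed as before. A column can be removed if it is not permanent and all its supporters are gone.
\end{definition}

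\begin{lemma}\label{lem:wire}
Fix any notion other than weak response. A wired game $A$ can be turned, in logarithmic space, into an ordinary game in which the same rows of $A$ are eliminable. If the notion has strict type and the entries of $A$ lie in $V$, where $|V| \geq 2$, then the new payoffs can be taken from $V$.
\begin{proof}
For strict type choose $a < b$ in $V$. Put $B_{ic} = b$ if $c$ is permanent or $i$ supports $c$, and $B_{ic} = a$ otherwise. A column that is permanent or has a present supporter is a best response. Any other column is dominated by a permanent one, by (F2).

For weak type, columns with a common supporter might remove each other, and more care is needed. As the notion is not weak response, there are $W$ and $u \leq M^W$ with $W \ndom u$. Let $\bot$ be smaller than all their entries. Lower the coordinates of $u$ to $\bot$ one at a time. By (F2) the final vector is dominated. We may thus assume that the coordinates are $0,\ldots,r$, that $W \ndom u$, and that $W \dom u'$, where $u'$ is $u$ with coordinate $0$ lowered to $\bot$.

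Each row will have a \emph{kind} in $\{0,\ldots,r\}$, and old rows have kind $0$. Let $A$ have $n$ columns, and put $q = (r+1)^2 + (r+1)n$. We add:
\begin{itemize}
\item for each non-permanent column, one \emph{private} row of each kind $1,\ldots,r$;
\item rows $(k,a)$ of kind $k$, for $0 \leq k \leq r$ and $0 \leq a < (r+1)q$;
\item for each new row, a new column called its \emph{holder};
\item a column for each $w \in W$.
\end{itemize}
A \emph{line} is a set $\{(k,a+kb) \mid 0 \leq k \leq r\}$ with $0 \leq a,b < q$. As $r \geq 1$ by (N1), there are $q^2$ lines, and any two share at most one row. The holders and the permanent columns number at most $(r+1)n + (r+1)^2q \leq q^2$, so each of them can be given a line of its own.

Column $w$ pays column player $w_k$ against each row of kind $k$. Any other column pays him $u_k$ against the rows of kind $k$ that support it, are private to it or lie on its line, and $\bot$ against all other rows. For row player, each new column copies a fixed permanent column on the old rows. A new row pays more than every entry of $A$ against its holder, and less than every entry of $A$ elsewhere.

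We claim that new rows, holders and permanent columns are never removed, and that no column is removed while one of its supporters is present. Consider the first violation. It does not concern a new row, since that row is the unique best response to its holder. If it concerns a column $c$, restrict to the line of $c$, or to its private rows together with one present supporter. There $c$ equals $u$. Every other column is a member of $W$, or differs from $\bot$ in at most one coordinate $k$, where it equals $u_k \leq M^W_k$. So (N2) and (N3) give $W \dom u$, a contradiction.

Conversely, a non-permanent old column whose supporters are gone pays at most $u'_k$ against every row of kind $k$. It is dominated by the columns $w \in W$, which we are free to keep.

Finally, an old row can be removed exactly when it can be removed in the wired game. Indeed, on the old rows the new columns duplicate a column that is always present, and on the old columns the new rows lie strictly below all old rows.
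\end{proof}
\end{lemma}

\section{Notions inside $NL$}
\begin{theorem}\label{thm:nlhard}
$\Elim_V(\dom)$ is $NL$-hard for every notion of strict type and every $V$ with $|V| \geq 2$.
\begin{proof}
The games used to show $NL$-hardness for strict dominance in \cite[Theorem 5.2]{pauly} have two payoff values, and each player has a strategy that always pays the higher one. By (F1) and (F2), every notion of strict type can remove a strategy from such a game exactly when all its remaining payoffs are low. The reduction thus applies unchanged.
\end{proof}
\end{theorem}

As in \cite{pauly}, the upper bounds come from \textsc{CycleReach}. A benchmark may move many times during the elimination, so we do not follow the process. We guess its final state instead.

\begin{theorem}\label{thm:nl}
Let $\dom$ have strict type and be order independent on $V$. Assume that $V$ is finite and $\dom$ is entrywise on $V$, or that $V = \Q$ and $\dom$ is a benchmark notion. Then $\Elim_V(\dom)$ is in $NL$ (in $NC$) if $\Step(\dom)$ is.
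\begin{proof}
Let $(I^*,J^*)$ be the final subgame. Call a set $C$ of cells \emph{correct for the rows} if
\begin{enumerate}
\item[(a)] for each $i \in I^*$ there is a $j \in J^*$ with $(i,j) \in C$, and
\item[(b)] $A[J] \ndom A_i|_J$ whenever $(i,k) \in C$ and $J \supseteq J^* \cup \{k\}$.
\end{enumerate}
Correctness for the columns is defined symmetrically. For two sets of cells $C,C'$, draw an edge from row $i$ to column $j$ if $(i,j) \in C$, and from $j$ to $i$ if $(i,j) \in C'$. Let $R(C,C')$ consist of the rows and columns from which a cycle can be reached.

Suppose that $C$ is correct for the rows and $C'$ for the columns. Then $R(C,C')$ contains $(I^*,J^*)$ by (a). Each of its members has a successor inside it, so it is stable by (b). By Lemma \ref{lem:order} it equals $(I^*,J^*)$. For arbitrary $C,C'$, a stable $R(C,C')$ is at least contained in $(I^*,J^*)$.

It is therefore enough to list, in logarithmic space, some sets of cells that include a correct one for each player. One batch of queries to \textsc{CycleReach} computes all the sets $R(C,C')$, and one batch of queries to $\Step(\dom)$ finds the stable ones. A row is eliminable if and only if it belongs to none of these. We give the lists for row player, writing $M_j = \max_i A_{ij}$.

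\emph{Entrywise notions.} List the sets $\{(i,j) \mid (A_{ij},M_j) \in \Lambda\}$ for all $\Lambda \subseteq V^2$. We show that
$$\Lambda = \{(\theta,M_j) \mid \theta \in V,\ j \in J^*,\ A[J^*] \ndom e_j^\theta\}$$
gives a correct set. On $J^*$, a row $i \in I^*$ is undominated and is the maximum of the vectors $e_j^{A_{ij}}$. By (E1) one of these is undominated, which proves (a). For (b), let $(A_{ik},M_k) = (\theta,M_j)$ with $j \in J^*$ and $A[J^*] \ndom e_j^\theta$. If $A[J]$ dominated row $i$, it would dominate $e_k^\theta$ by (N3), and $e_j^\theta$ by (E2). Restricting to $J^*$ gives a contradiction.

\emph{Benchmark notions.} List the sets $\{(i,j) \mid A_{ij} = M_j \text{ or } A_{ij} \geq \alpha\}$, where $\alpha$ is an entry of $A$ or $\infty$. Among the rows of $I^*$ that are not a best response to any column of $J^*$, let $i_0$ minimize $\max_{j \in J^*} A_{i_0j}$, and let $\alpha$ be this minimum. If there is no such row, let $\alpha = \infty$. Then (a) holds. In (b), the case $A_{ik} = M_k$ follows from (F1), so let $A_{ik} \geq \alpha$. Extend $A_{i_0}|_{J^*}$ to a vector $x'$ on $J$, using a number below all entries of $A$. Then $x' < M^{A[J]}$ and $\max x' = \alpha$. If $A[J]$ dominated row $i$, it would dominate $x'$. Restricting to $J^*$ contradicts $i_0 \in I^*$.
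\end{proof}
\end{theorem}

\begin{corollary}\label{cor:minimax}
For fixed $d \geq 1$, let $v_d(Y)$ be the largest value of $\min M^Z$ over $Z \subseteq Y$ with $|Z| \leq d$. For the notion $\max x < v_d(Y)$, the problem $\Elim$ is $NL$-complete. The case $d = 1$ is minimax dominance.
\begin{proof}
This is a benchmark notion, and $\Step$ is in $L$. If $\max z < v_d(Y \cup \{z\})$, then $z$ can be dropped from an optimal $Z$, so $v_d(Y) = v_d(Y \cup \{z\})$. This proves (H).
\end{proof}
\end{corollary}

\begin{theorem}\label{thm:wr}
For weak response, $\Elim$ is $NL$-complete.
\begin{proof}
Draw an edge from each strategy to each of its best responses in the full game. Call a non-empty set of strategies \emph{closed} if each member has a successor in it. The full game is closed, and a strategy can be removed from a closed set exactly when the rest is closed.

We claim that $s$ is eliminable if and only if a cycle avoiding $s$ can be reached from $s$. When $s$ is removed, it has a successor in the closed set that remains, and following successors inside that set leads to such a cycle. Conversely, take such a cycle and a shortest path from $s$ to it. Select one successor for every vertex, following the path and the cycle where they are defined. Then $s$ lies on no cycle of selected edges. Repeatedly remove a vertex that is not the selected successor of a present vertex. This preserves closedness, and in the end only the cycles of selected edges remain. The claim follows, and with it membership in $NL$.

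For hardness, take a directed acyclic graph with vertices $s \neq t$. Add a loop at $t$ and an edge from every vertex to $s$, and then subdivide all edges. The result is bipartite and has no sink. It is therefore the best response graph of the game that pays $1$ for answering a strategy by one of its successors, and $0$ otherwise. The only cycle avoiding $s$ is the subdivided loop at $t$. Hence $s$ is eliminable if and only if $t$ was reachable from $s$.
\end{proof}
\end{theorem}

\section{$P$-hard notions}
For an order independent notion we can remove strategies greedily, so $\Elim_V(\dom)$ is in $P$ if $\Step(\dom)$ is. We turn to the lower bounds.

\begin{theorem}\label{thm:p}
If a notion of strict type is not entrywise on the finite set $V$, then $\Elim_V(\dom)$ is $P$-hard.
\begin{proof}
From the violation of (E1) or (E2) we will obtain $Y \ndom x$ on a set $J$, and a partition of $J$ into $J_1$ and $J_2$. A circuit is then turned into a wired game as follows.

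The columns form blocks $0,\ldots,N$, each a copy of $J$. Block $0$ is permanent. In block $g \geq 1$, the columns of $J_\ell$ are permanent if $0 \in U_g^\ell$, and otherwise have the supporters $\{x_h \mid h \in U_g^\ell\}$. The row $x_g$, for $g \geq 1$, plays $x$ on block $g$ and $\bot$ elsewhere. There are also \emph{helper} rows. They include, for each $y \in Y$, a row playing $y$ on every block. We will ensure two properties.
\begin{enumerate}
\item[(i)] Restricted to block $g$, each row other than $x_g$ lies weakly below some member of $Y$.
\item[(ii)] If all columns of $J_1$ or all columns of $J_2$ are gone from block $g$, then the helpers dominate $x_g$.
\end{enumerate}
By (i), $x_g$ cannot be removed while its block is complete. The block of a true gate is complete as long as the rows of all true gates are present, so none of these rows can be the first to go. By (ii), the rows of the false gates can be removed in increasing order. Thus $x_N$ is eliminable if and only if gate $N$ is false, and Lemma \ref{lem:wire} completes the reduction.

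\emph{If (E1) fails,} let $Y$ dominate $x'$ and $x''$ but not their maximum. Among the undominated vectors of $V^J$ weakly below this maximum, choose a minimal one $x$. It exceeds $\bot$ in at least two coordinates $a,b$, since otherwise $x \leq x'$ or $x \leq x''$. Put $J_1 = \{a\}$. No further helpers are needed, and (i) is clear. By minimality, lowering $x_a$ or $x_b$ to $\bot$ gives a dominated vector. Applying (N2) to the projection of the present columns to $J$, and then (N3), gives (ii).

\emph{If (E2) fails,} we have $Y \dom e_j^\theta$, $Y \ndom e_k^\theta$ and $M^Y_j = M^Y_k$. Put $x = e_k^\theta$ and $J_1 = \{k\}$. For each $g \geq 1$ and $y \in Y$ add a helper $y^g$. It plays $y$ on all blocks other than $g$. In block $g$ it has $y_j$ in column $k$, and $\bot$ elsewhere. Property (i) holds because $y_j \leq M^Y_k$.

If column $k$ of block $g$ is gone, then $x_g$ is constantly $\bot$, and is dominated because $e_j^\theta$ is. If that column is the only one left in block $g$, let $f$ send it to $j$ and project all other columns to $J$. Then $y^g = y \circ f$ and $x_g \leq e_j^\theta \circ f$, so the helpers $y^g$ dominate $x_g$. This proves (ii).
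\end{proof}
\end{theorem}

\begin{theorem}\label{thm:bench}
An ordinal notion of strict type that is entrywise on every finite set is a benchmark notion. Hence $\Elim$ is $P$-hard for every ordinal notion of strict type that is not a benchmark notion.
\begin{proof}
Let $Y \dom x$, $x' < M^Y$ and $\max x' \leq \max x = x_j$. Let $V$ be the set of entries of $Y$, $x$ and $x'$. By (E1) it suffices to prove $Y \dom e_k^\theta$ for each $k$, where $\theta = x'_k$. We know that $Y \dom e_j^\theta$ and $\theta < M^Y_k$.

Put $\varphi(t) = t$ for $t \leq \theta$ and $\varphi(t) = \theta + \varepsilon(t-\theta)$ for $t > \theta$. Here $\varepsilon \in (0,1]$ is a rational so small that $\varphi(M^Y_j) \leq M^Y_k$. As the notion is ordinal, $\varphi(Y) \dom e_j^\theta$. Add a new coordinate $*$ that duplicates $j$. Lower the dominated vector to $e_*^\theta$. Raise each $\varphi(y)$ back to $y$ on the old coordinates, and to $M^Y_k$ at $*$. By (N2) and (N3), the resulting set $Y'$ dominates $e_*^\theta$. Its entries are in $V$, and $M^{Y'}_* = M^{Y'}_k$. So (E2) gives $Y' \dom e_k^\theta$, and deleting $*$ gives $Y \dom e_k^\theta$.
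\end{proof}
\end{theorem}

\begin{corollary}\label{cor:unique}
Let $\dom$ have strict type. Then $\Elim(\dom)$ is $P$-hard in each of the following cases.
\begin{enumerate}
\item It contains strict dominance and is not response.
\item It is ordinal, $Y \dom x$ always implies $\{y\} \dom x$ for some $y \in Y$, and it is not minimax dominance.
\item It is ordinal, it never removes a strategy used in a mixed Nash equilibrium, and $Y \dom x$ holds for some $Y,x$ with $\max x > \max_{y \in Y} \min y$.
\end{enumerate}
\begin{proof}
1. Take $x < M^Y$ with $Y \ndom x$. Let $V$ consist of their entries and one smaller number. Each $e_j^{x_j}$ is strictly dominated by a member of $Y$, and the maximum of these vectors is $x$. So (E1) fails.

In the other two cases we assume that $\dom$ is a benchmark notion and derive a contradiction.

2. By (F2) there are $\{y\} \dom x$ and $j,k$ with $y_k \leq x_j$, and by (F1) we have $x_k < y_k \leq x_j < y_j$. Restrict to $k$ and $j$, lower $x_j$ to $y_k$, and rename the values. This gives $\{(1,2)\} \dom (0,1)$. By (N3) and the benchmark property, $\{(1,2),(2,1)\} \dom (1,1)$. By (F1), neither member dominates $(1,1)$ alone.

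3. Let $\theta = \max x$, and let $\top$ be a constant vector above all entries of $Y$. On two copies of $J$, the set $Y' = \{(y,\top),(\top,y) \mid y \in Y\}$ dominates $(x,x)$. Hence it dominates the constant vector $\theta$. Each member of $Y'$ has an entry below $\theta$. Apply an increasing bijection that fixes all numbers from $\theta$ upwards and makes the average of each member of $Y'$ smaller than $\theta$. Take the resulting vectors and $\theta$ as rows, and let $B$ be constant. The row $\theta$ can be removed, yet it forms a Nash equilibrium with the uniform mixture of the columns.
\end{proof}
\end{corollary}

\begin{theorem}\label{thm:pweak}
Let $\dom$ have weak type and differ from weak response. If the unit vectors of $\Q^d$ dominate $(1,\ldots,1)$ for every $d$, then $\Elim(\dom)$ is $P$-hard.
\begin{proof}
Given a circuit, form a wired game with rows $x_0,\ldots,x_N$. For each $g \geq 1$ and $(a,b) \in U_g^1 \times U_g^2$ there is a column $(g,a,b)$, supported by $x_g$, with entry $1$ in the rows $x_a$ and $x_b$. One permanent column has entry $1$ in row $x_N$. All other entries are $0$. We claim that $x_0$ is eliminable if and only if gate $N$ is false.

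By (F1), a present column cannot lose its last $1$. So $x_N$ is never removed, and if $x_a$ and $x_b$ are both gone, then so are each column $(g,a,b)$ and its supporter $x_g$. By induction on $g$, once $x_0$ is gone the rows of all true gates are gone. In that case gate $N$ is false.

Conversely, let gate $N$ be false. Remove the rows of the true gates in decreasing order, each followed by the columns it supports. When it is the turn of $x_h$, every present column has a $1$ in another present row. For the permanent column this row is $x_N$. For a column $(g,a,b)$ with $g$ false, one of $a,b$ is false. For one with $g$ true, we have $a < g \leq h$. By the assumption on unit vectors and (N3), $x_h$ can be removed. Now apply Lemma \ref{lem:wire}.
\end{proof}
\end{theorem}

\section{$NP$-hard notions}
A sequence of removals can be guessed, so $\Elim(\dom)$ is in $NP$ if $\Step(\dom)$ is.

\begin{theorem}\label{thm:np}
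\begin{enumerate}
\item If $\dom$ has strict type and is not order independent on the finite set $V$, then $\Elim_V(\dom)$ is $NP$-hard.
\item If $\dom$ has weak type and, for some $d$, the unit vectors of $\Q^d$ do not dominate $(1,\ldots,1)$, then $\Elim(\dom)$ is $NP$-hard.
\end{enumerate}
\begin{proof}
In the first case let $Y,z,x$ violate (H) on a set $J$, and put $\bot = \min V$ and $\top = \max V$. In the second case take $|J| = 1$, $Y = \{0\}$, $z = x = 1$, $\bot = 0$ and $\top = 2$. A \emph{block} is a copy of $J$.

\emph{The gadget.} On $d$ blocks, let $T_d$ consist of the vectors $(y,\ldots,y)$ for $y \in Y$, and of $z^1,\ldots,z^d$. Here $z^p$ plays $z$ on block $p$ and $\bot$ elsewhere. Call $d$ \emph{good} if $T_d$ dominates both $(z,\ldots,z)$ and $(x,\ldots,x)$. The number $1$ is good.

Some number is not good. In the second case this is the assumption. In the first case take $d = |J|$, and keep only the $p$th column of the $p$th block. From $Y \cup \{z\} \dom z$ and (F1) we get $z < M^Y$, so each $z^p$ now lies weakly below a member of $Y$. If $d$ were good, we would have $Y \dom x$.

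Fix a good $d$ such that $d+1$ is not good. Replacing $x$ by $z$ if necessary, we have
\begin{equation}\label{eq:gadget}
T_d \dom (z,\ldots,z), \qquad T_d \dom (x,\ldots,x), \qquad T_{d+1} \ndom (x,\ldots,x).
\end{equation}
The last relation implies that $Y \ndom x$ still holds.

\emph{The game.} Take an instance of \textsc{3SAT} with clauses $1,\ldots,n$. As in the reduction for paths avoiding forbidden pairs \cite{gabow}, we will pick one literal per clause and forbid complementary picks.

For each $y \in Y$, the wired game has a row playing $y$ on every block. It has a row $x_t$ for each clause $t$. The other rows come in \emph{teams} of $d$ rows. For each occurrence $w$ of a literal in clause $t$ there are two teams $P_w$ and $Q_w$, both of \emph{stage} $t$. One further team $Q_0$ has stage $0$.

The blocks are listed below, with $1 \leq t \leq n$, $w$ an occurrence in clause $t$, and $1 \leq p \leq d$. All columns of a block have the same supporters. Every entry not specified so far or in the table is $\bot$.
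\begin{center}
\begin{tabular}{l|p{4.7cm}|p{5.2cm}|c}
block & supporters & team rows playing $z$ & $x_t$ plays \\ \hline
$O$ & (permanent) & all & $\bot$ \\ \hline
$G_t$ & all teams of stage $<t$, and $x_{t-1}$ if $t>1$ & all & $\top$ \\ \hline
$E_t$ & $x_t$ & all teams of stage $<t$, and all $P_v$ of stage $t$ & $x$ \\ \hline
$K_{w,p}$ & $P_w$ & all teams of stage $<t$, and the $p$th rows of $P_w$ and $Q_w$ & $x$ \\ \hline
$L_w$ & all $P_v$ of stage $>t$ with $v$ complementary to $w$ & all except $P_w$ and $Q_w$ & $x$
\end{tabular}
\end{center}
We claim that $x_n$ is eliminable if and only if the formula is satisfiable. In neither case is the notion weak response, so Lemma \ref{lem:wire} then proves the theorem.

\emph{From an elimination to an assignment.} By (F1), $x_t$ cannot be removed while a column of $G_t$ is present. So if $x_n$ is removed, then $x_1,\ldots,x_n$ are removed in this order, and all teams of stage $<t$ are gone before $x_t$.

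Consider the moment at which $x_t$ is removed. The block $E_t$ is complete. If all teams $P_v$ of stage $t$ were gone, restriction to $E_t$ would give $Y \dom x$. So there is an occurrence $w = w_t$ in clause $t$ for which a row of $P_w$ is present. The blocks $K_{w,1},\ldots,K_{w,d}$ are therefore complete.

Suppose that $L_w$ is complete too, and restrict to $K_{w,1},\ldots,K_{w,d},L_w$. There $x_t$ is $(x,\ldots,x)$, the $p$th rows of $P_w$ and $Q_w$ are $z^p$, all other present team rows are $z^{d+1}$, and the other rows $x_{t'}$ are $\bot$. So the removal of $x_t$ contradicts \eqref{eq:gadget}. Hence a column of $L_w$ is gone, and so are all its supporters. It follows that no $w_{t'}$ with $t' > t$ is complementary to $w_t$. Making $w_1,\ldots,w_n$ true satisfies the formula.

\emph{From an assignment to an elimination.} Pick a true occurrence $w_t$ in each clause. We keep the rows from $Y$, and only remove columns in whole blocks. Call a team \emph{active} if all its rows are present, and on each present block one of them plays $z$. For an active team, map each present block to the number of such a row. By \eqref{eq:gadget}, (N2) and (N3), the team together with the rows from $Y$ dominates every row of any other team. It also dominates $x_t$, once $G_t$ is gone.

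We proceed in rounds, and maintain the following before round $t$:
\begin{itemize}
\item The rows $x_1,\ldots,x_{t-1}$ and all $G$-, $E$- and $K$-blocks of clauses before $t$ are gone.
\item All teams of stage $<t$ are gone except for one team $Q$, which is active.
\item The teams $P_{w_{t'}}$ and $Q_{w_{t'}}$ are complete for all $t' \geq t$.
\end{itemize}
For $t = 1$ this holds with $Q = Q_0$. Round $t$, with $w = w_t$, has three steps.
\begin{enumerate}
\item Use $Q$ to remove all remaining teams of stage $t$ other than $P_w$ and $Q_w$, and all remaining supporters of $L_w$. The latter belong to false literals, so no picked team is lost. Remove $L_w$, and all blocks $K_{v,p}$ with $v \neq w$ in clause $t$. Now $P_w$ is active.
\item Use $P_w$ to remove $Q$. Remove $G_t$, use $P_w$ to remove $x_t$, and remove $E_t$. Now $Q_w$ is active.
\item Use $Q_w$ to remove $P_w$, and remove the blocks $K_{w,p}$.
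\end{enumerate}
This restores the invariant with $Q = Q_w$. Round $n$ removes $x_n$.
\end{proof}
\end{theorem}

Theorem \ref{thm:finite} now follows from Theorems \ref{thm:nlhard}, \ref{thm:nl}, \ref{thm:p} and \ref{thm:np}. For Theorem \ref{thm:ordinal} we also use Theorem \ref{thm:bench}, and note that a game in which the order matters has only finitely many payoff values. Theorem \ref{thm:weak} combines Theorems \ref{thm:wr}, \ref{thm:pweak} and \ref{thm:np}.

\begin{corollary}
For each $d \geq 2$, $\Elim_{\{0,1,2\}}$ is $NP$-complete for $d$-dominance. Moreover, $\Elim$ is $NP$-hard for every notion of weak type in which $Y \dom x$ implies $\{y\} \dom x$ for some $y \in Y$. In particular, it is $NP$-complete for obvious dominance.
\begin{proof}
Use $d+1$ coordinates. For $p \leq d$, let $y^p$ have $2$ in coordinate $p$, $1$ in the last coordinate, and $0$ elsewhere. Put $y^{d+1} = (0,\ldots,0,2)$, $z = (1,\ldots,1,0)$ and $x = (0,\ldots,0,1)$. Then $\{y^1,\ldots,y^d\}$ dominates $z$, and $\{z,y^{d+1}\}$ dominates $x$. But all $d+1$ vectors $y^p$ are needed to exceed $x$ without $z$, so (H) fails. For the second statement, (F1) shows that neither $(1,0)$ nor $(0,1)$ dominates $(1,1)$.
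\end{proof}
\end{corollary}

\section{Conclusions}
For notions of strict type, order independence is necessary for polynomial time unless $P = NP$. A single game in which the order matters is enough to encode \textsc{3SAT}. Weak response shows that this fails once tied best responses may be discarded.

Unless $NC = P$, the benchmark idea of \cite{pauly}, in the generality given here, is the only route to parallel elimination for ordinal notions of strict type. The benchmark need not be fixed in advance. Allowing a fresh benchmark at every step of Pauly's procedure yields exactly minimax dominance, which is still in $NL$ for arbitrary payoffs. By Corollary \ref{cor:unique}, this is as far as such a notion can go if it has to preserve all Nash equilibria, apart from ties at the security level.

Three questions remain. We have not separated $P$ from $NP$-hardness among the notions of Theorem \ref{thm:pweak}. For notions of strict type that are not ordinal, our classification covers each finite set of payoffs, but not unrestricted payoffs. Finally, our reductions do not produce constant-sum games, and the classification for those is open.

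\end{document}
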